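\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PM}{\mathbb{P}_{\mathrm{MQN}}(N,S,C,B)}
\newcommand{\PN}{\mathbb{P}_{\mathrm{nslb}}(N,S)}

\title{An Elementary Proof of the Asymptotic Blocking Probability of a
Markovian Battery Swapping and Charging Station}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a battery swapping and charging station, electric vehicles trade depleted
batteries for charged ones, and a fixed stock of $B$ batteries circulates
through the chargers. Tan, Sun, Wu and Tsang modeled the station with Poisson
arrivals, exponential swapping and charging times, and a finite waiting room.
Their main theorem says that, as $B\to\infty$ with all other parameters fixed,
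the blocking probability tends to the larger of two explicit lower bounds. This
paper gives a one-page proof that uses only the balance equations of the finite
Markov chain. We show that the throughput is, up to $O(1/B)$, a convex
combination of its own two upper bounds, so it must approach the smaller one.
The same argument covers both operating modes and the critical case between
them, and it bounds the error by $O(1/B)$.
\end{abstract}

\noindent\textit{Keywords:} Battery Swapping, Mixed Queueing Network, Blocking
Probability, Asymptotic Analysis, Drift Method.

\section{Introduction}

Battery swapping lets an electric vehicle (EV) leave a station without waiting
for its own battery to charge. A battery swapping and charging station (BSCS)
takes the vehicle's depleted battery (DB), installs a fully-charged battery (FB),
and recharges the DB for a later customer. Vehicles that find the station full
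are blocked. An operator can buy batteries more easily than land or grid
capacity, and so needs to know how far extra batteries alone can reduce
blocking. We begin with the known answer to this question.

\subsection{Prior Work}

Tan, Sun, Wu and Tsang \cite{TSWT} describe the BSCS by a Markovian mixed
queueing network (MQN), in which an open queue of EVs shares its servers with a
closed loop of $B$ batteries. Their Theorem~1 identifies the limit of the
blocking probability as $B\to\infty$. The limit has one form when charging is
the bottleneck and another when swapping is.

Their proof introduces two auxiliary networks with infinite state spaces, one
for each bottleneck. It decides their positive recurrence by Neuts' mean-drift
criterion \cite{Neuts}, expresses their stationary distributions in
matrix-geometric form, and estimates a tail through the eigenvalues of a rate
matrix. It also argues that the MQN converges to whichever auxiliary network is
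stable. We know of no other proof of the theorem in the literature.

\subsection{Contribution and Organization of This Paper}

The model and the limit theorem are due to \cite{TSWT}. Under the same
assumptions, this paper contributes the following.
\begin{enumerate}
\item \textbf{A Simpler Proof}. We substitute five explicit functions into the
balance equations of the finite chain. The proof needs no infinite-state chain,
recurrence criterion, matrix equation or convergence of distributions, and it
does not split into cases.
\item \textbf{The Critical Case and an Error Bound}. The proof includes the case
in which the charging and swapping capacities are equal. This case is part of
the statement in \cite{TSWT}, but the argument given there does not reach it
(Remark~\ref{rem:critical}). With the other parameters fixed, the proof also
shows that the distance to the limit is $O(1/B)$.
\end{enumerate}

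Sec.~\ref{sec:lit} reviews related work, including the origin of the method.
Sec.~\ref{sec:model} defines the model and Sec.~\ref{sec:thm} states the
theorem. The proof is in Sec.~\ref{sec:proof}, and Sec.~\ref{sec:end} concludes.

\section{Literature Review}
\label{sec:lit}

Three streams of research are relevant here.

The first concerns \textit{queueing models of battery swapping}. Besides
\cite{TSWT}, it includes load balancing across a network of stations
\cite{Sloothaak}, a max-plus analysis of a station with deterministic service
times and unlimited waiting room \cite{Krivulin}, and the control of charging
under time-varying demand with instantaneous swaps \cite{ChengYao}. These three
papers study different models from the MQN.

The second concerns \textit{large buffers and large populations}. The behavior
of the loss probability as a buffer grows is studied in \cite{Baiocchi} for
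single-server queues and in \cite{MSY} for queues with quasi-birth-death
structure. Bottleneck limits of closed product-form networks are obtained in
\cite{ADW}. The theorem of \cite{TSWT} is a result of the same kind.

The third, from which our method comes, concerns \textit{test functions in
steady state}. Equating the mean drift of a quadratic function to zero is a
classical device, used by Kingman \cite{Kingman} and developed for networks in
\cite{BPT,KK,ES}. The closest precedent is the work of Jin, Ou and Kumar
\cite{JOK}. They obtain population-dependent throughput bounds for closed
Markovian networks from linear programs, and use them to establish convergence
to the bottleneck capacity. Our Step~2 is an instance of this quadratic
technique. Our Step~3 decouples a queue length from a finite-state process that
modulates its service rate. For exogenous modulation, such decoupling has been
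carried out through mixing estimates \cite{MM} or a Poisson equation
\cite{GHH,HG}. In the MQN the modulating process is the EV queue, which is not
exogenous because it slows down when FBs run short. It moves by unit steps,
however, and so a two-term recursion is enough. No result from these papers is
used in the proof.

\section{Steady-State Distribution}
\label{sec:model}

This section recalls the model of \cite{TSWT} and writes its balance equations
in the form that we need.

\subsection{Assumptions and Notations}

The station has room for $N$ EVs, including those in service. It has $S$
swapping servers, $C$ chargers and $B$ batteries. These are positive integers
with $S\le N$. EVs arrive in a Poisson stream of rate $\lambda>0$. Swapping and
charging times are exponential with rates $\nu>0$ and $\mu>0$.

The state is $(n,b)$, where $n\in\{0,\dots,N\}$ counts EVs and
$b\in\{0,\dots,B\}$ counts FBs. The number of DBs is $j=B-b$. The transitions,
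drawn in \cite[Fig.~2]{TSWT}, are
\[
\begin{array}{lll}
\text{arrival:} & (n,b)\to(n+1,b)   & \text{at rate } \lambda\,\I_{(n<N)},\\[2pt]
\text{swap:}    & (n,b)\to(n-1,b-1) & \text{at rate } s\triangleq\nu\min\{n,b,S\},\\[2pt]
\text{charge:}  & (n,b)\to(n,b+1)   & \text{at rate } c\triangleq\mu\min\{j,C\},
\end{array}
\]
where $\I$ denotes an indicator.

\subsection{Balance Equations}

The chain is finite, and $(N,B)$ can be reached from every state by arrivals and
charges. Hence there is a unique stationary distribution $\boldsymbol\pi$. We
regard $n,b,j,s,c$ as random variables under $\boldsymbol\pi$ and write $\E$ for
expectation. Let $\mathbf Q$ be the generator. Multiplying
$\boldsymbol\pi\mathbf Q=\mathbf 0$ by any function $f$ of the state gives
\begin{equation}
\E\big[\lambda\,\I_{(n<N)}\,\Delta_{\mathrm{arrival}}f
 +s\,\Delta_{\mathrm{swap}}f+c\,\Delta_{\mathrm{charge}}f\big]=0,
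\label{balance}
\end{equation}
where each $\Delta f$ is the change of $f$ in the named transition.

\subsection{Performance Metrics: Blocking Probability and Throughput}

Let $q_k=\sum_b\pi_{k,b}$ be the probability that $k$ EVs are present. The
blocking probability is $\PM=q_N$. Taking $f=n$ and $f=b$ in \eqref{balance}
gives three expressions for the throughput:
\begin{equation}
\theta\triangleq\lambda(1-q_N)=\E[s]=\E[c].
\label{flow}
\end{equation}

\section{Asymptotic Analysis}
\label{sec:thm}

We introduce the parameters in the three planning stages of \cite{TSWT}: first
$N$ and $S$, then $C$, and finally $B$.

\subsection{Stage-I: The Swapping Capacity Determined by $N$ and $S$}

If FBs never ran short, the EVs would form an $M/M/S/N$ queue with service rate
$d_k=\nu\min\{k,S\}$ in state $k$. Its stationary distribution is the positive
probability vector $(p_0,\dots,p_N)$ determined by
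\begin{equation}
\lambda p_{k-1}=d_kp_k,\qquad 1\le k\le N.
\label{bd}
\end{equation}
Its blocking probability, called the $(N,S)$-limiting lower bound, is
\[
\PN\triangleq p_N=\frac{1}{S^{N-S}S!}\Big(\frac{\lambda}{\nu}\Big)^Np_0 .
\]
Summing \eqref{bd} over $k$ gives its throughput, which we call the swapping
capacity:
\begin{equation}
\gamma\triangleq\lambda(1-p_N)=\sum_{k=0}^Nd_kp_k .
\label{gamma}
\end{equation}

\subsection{Stage-II: The Operating Mode Determined by $C$}

The charging capacity is $C\mu$. The station is in the \textit{charging-limiting
mode} if $C\le\lfloor\gamma/\mu\rfloor$, and in the \textit{swapping-limiting
mode} if $C\ge\lceil\gamma/\mu\rceil$. Since $C$ is an integer, these conditions
are equivalent to $C\mu\le\gamma$ and $C\mu\ge\gamma$, respectively. Both hold
in the critical case $C\mu=\gamma$.

\subsection{Stage-III: Convergence as $B$ Grows}

The two limits below are Theorem~1 of \cite{TSWT}. The $K/B$ estimate is an
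addition.

\begin{theorem}
\label{main}
Fix rates $\lambda,\nu,\mu>0$ and integers $N\ge S\ge1$ and $C\ge1$. There is a
constant $K$, depending only on these six parameters, such that for all $B\ge1$,
\begin{equation}
0\le\PM-\max\big\{1-C\mu/\lambda,\ \PN\big\}\le K/B .
\label{rate}
\end{equation}
In particular:
\begin{itemize}
\item If $C\le\lfloor\lambda(1-\PN)/\mu\rfloor$, then
$\lim\limits_{B\to\infty}\PM=1-C\mu/\lambda$.
\item If $C\ge\lceil\lambda(1-\PN)/\mu\rceil$, then
$\lim\limits_{B\to\infty}\PM=\PN$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{main}}
\label{sec:proof}

Step~1 shows that $\theta$ is at most each of the two capacities. Steps~2 and~3
show that it is nearly a weighted average of them, and Step~4 combines these
facts. Throughout, $O(1)$ denotes a quantity whose absolute value is bounded in
terms of $\lambda,\nu,\mu,N,S,C$ alone, uniformly in $B$ and in the state. For
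example, $s\le S\nu$ and $c\le C\mu$, so $s$, $c$ and $\theta$ are all $O(1)$.

\subsection{Step 1: Two Upper Bounds on the Throughput}

For $1\le k\le N$, taking $f=\I_{(n\ge k)}$ in \eqref{balance} gives
\[
\lambda q_{k-1}=\E\big[s\,\I_{(n=k)}\big]\le d_kq_k .
\]
Dividing by \eqref{bd} shows that $q_k/p_k$ is nondecreasing in $k$. Therefore
$1=\sum_kp_k(q_k/p_k)\le q_N/p_N$, which means that $\theta\le\gamma$. Also
$\theta=\E[c]\le C\mu$. Thus
\begin{equation}
\theta\le\min\{\gamma,C\mu\}.
\label{upper}
\end{equation}

\subsection{Step 2: An Identity for the Battery Loop}

Take $f=bj$. An arrival leaves $f$ unchanged. A swap changes it by
$(b-1)(j+1)-bj=2b-(B+1)$, and a charge changes it by $2j-(B+1)$. So
\eqref{balance} and \eqref{flow} give
\begin{equation}
(B+1)\,\theta=\E[bs]+\E[jc].
\label{identity}
\end{equation}
Now $s=d_n$ unless $b<S$, and $c=C\mu$ unless $j<C$. Hence, in every state,
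\begin{equation}
bs=b\,d_n+O(1),\qquad jc=j\,C\mu+O(1),
\label{edge}
\end{equation}
with errors at most $S^2\nu$ and $C^2\mu$. Substituting into \eqref{identity},
\begin{equation}
B\theta=\E[b\,d_n]+C\mu\,\E[j]+O(1).
\label{loop}
\end{equation}

\subsection{Step 3: Decoupling the FBs from the EVs}

We repeat the calculation of Step~1 with the weight $b$. Put
$u_k=\E[b\,\I_{(n=k)}]$ for $0\le k\le N$, and take $f=b\,\I_{(n\ge k)}$ for
$1\le k\le N$. An arrival raises $f$ by $b\,\I_{(n=k-1)}$, a charge raises it by
$\I_{(n\ge k)}$, and a swap lowers it by $b\,\I_{(n=k)}+\I_{(n>k)}$. So
\eqref{balance} reads
\[
\lambda u_{k-1}+\E\big[c\,\I_{(n\ge k)}\big]
=\E\big[bs\,\I_{(n=k)}\big]+\E\big[s\,\I_{(n>k)}\big].
\]
The second term on each side is $O(1)$. By \eqref{edge}, it follows that
$\lambda u_{k-1}=d_ku_k+O(1)$. Dividing by \eqref{bd}, whose sides are positive
and do not depend on $B$, gives
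\[
u_{k-1}/p_{k-1}=u_k/p_k+O(1).
\]
Since $N$ is fixed, the ratios $u_k/p_k$ all lie within $O(1)$ of one another,
and hence within $O(1)$ of their weighted average $\sum_kp_k(u_k/p_k)=\E[b]$.
Thus $u_k=p_k\E[b]+O(1)$, and \eqref{gamma} gives
\begin{equation}
\E[b\,d_n]=\sum_{k=0}^Nd_ku_k=\gamma\,\E[b]+O(1).
\label{decouple}
\end{equation}

\subsection{Step 4: Convergence of the Blocking Probability}

By \eqref{loop} and \eqref{decouple},
\begin{equation}
B\theta=\gamma\,\E[b]+C\mu\,\E[j]+O(1).
\label{convex}
\end{equation}
The weights $\E[b]$ and $\E[j]$ are nonnegative and sum to $B$, so
$\gamma\,\E[b]+C\mu\,\E[j]\ge B\min\{\gamma,C\mu\}$. Together with
\eqref{upper}, this yields
\[
0\le\min\{\gamma,C\mu\}-\theta\le\lambda K/B
\]
for some $K$ independent of $B$. Dividing by $\lambda$ and using \eqref{flow}
and \eqref{gamma} gives \eqref{rate}. The maximum in \eqref{rate} equals
$1-C\mu/\lambda$ when $C\mu\le\gamma$, and equals $\PN$ when $C\mu\ge\gamma$.
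This proves both limits. \qed

\begin{remark}
\label{rem:critical}
The critical case $C\mu=\gamma$ can occur, for instance when $N=S=C=1$,
$\lambda=\nu=2$ and $\mu=1$. The recurrence criterion invoked in
\cite[Appendix~B]{TSWT} requires $C\mu<\gamma$ for one auxiliary network and
$C\mu>\gamma$ for the other. At equality neither has a stationary distribution,
so that argument does not apply. The proof above shows that the stated limits
are nevertheless correct.
\end{remark}

\begin{remark}
The proof also shows where the extra batteries accumulate. Equation
\eqref{convex} can be written as
$(\gamma-\theta)\,\E[b]+(C\mu-\theta)\,\E[j]=O(1)$, and both terms are
nonnegative by \eqref{upper}. If $C\mu<\gamma$, then
$\gamma-\theta\ge\gamma-C\mu>0$, so the mean number of FBs stays bounded as $B$
grows. Likewise, if $C\mu>\gamma$, the mean number of DBs stays bounded. This is
the behavior displayed numerically in \cite[Sec.~6.1]{TSWT}.
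\end{remark}

\section{Conclusions}
\label{sec:end}

We derived the limit theorem of Tan, Sun, Wu and Tsang directly from the balance
equations of their finite Markov chain. Up to $O(1/B)$, the throughput is the
average of the swapping and charging capacities, weighted by the mean fractions
of charged and depleted batteries. Since it exceeds neither capacity, it
converges to the smaller one, in either operating mode and at the threshold
between them.

\end{document}
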